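# Repeating the Functional Mechanism: A Tight Trade-off between Calls and Samples for Factor-Model Regression at High Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *functional mechanism* of Zhang et al. achieves $\epsilon$-differential privacy by adding noise to the coefficients of an objective function. We ask how much is gained by calling it $r$ times adaptively, when each call may use any per-tuple coefficients and any data-independent noise. We study linear and logistic regression on $d$ attributes that follow a well-conditioned Gaussian factor model. Fix $r$, a number of factors $k>r$, and an error $\alpha\le 3^{-r-4}$. For $\epsilon\le 1/d$, we show that the number of tuples required is, up to a factor $O(\log^3 d)$,

$$d^{\beta_r}/\epsilon,\qquad\text{where}\quad \beta_r=\frac32+\frac1{2^{r+1}-2}.$$

Thus two calls give the exponent $5/3$, three give $11/7$, and four give $23/15$. When the calls read disjoint tuples, the lower bound holds for every $\epsilon\le1$. The matching algorithm uses only Laplace noise, and needs $O(d^{\beta_r}\log d/\epsilon+d^2)$ tuples for every $\epsilon\le 1$.

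## 1. INTRODUCTION

A common way to analyze sensitive data is to compute a sum over the tuples, add noise, and work only with the noisy sum. The *functional mechanism* (FM) of Zhang et al. [22] applies this idea to regression. It writes the objective function as a polynomial, perturbs the coefficients, and minimizes the result.

There are several ways to improve FM. One can change the expansion of the objective, as Zhang et al. suggest for future work. One can change the noise distribution or the post-processing. One can also *repeat* the mechanism, choosing each objective after seeing the earlier noisy ones. Noisy versions of gradient descent, Newton's method and the power method can all be organized this way. Each repetition costs another round of access to the data, so it is useful to know what a round is worth.

This paper allows all of these changes at once. We consider attributes that consist of a fixed number of latent factors plus Gaussian noise. For small constant error and $\epsilon\le1/d$, we determine the best sample size achievable with $r$ calls, up to logarithmic factors, provided that there are more than $r$ factors. Table 1 lists the exponents.

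| Number of calls $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exponent $\beta_r$ | $2$ | $5/3$ | $11/7$ | $23/15$ | $47/31$ |

**Table 1: The sample size is $d^{\beta_r}/\epsilon$ up to logarithmic factors**

Both bounds come from one rule. With $n$ tuples, an analyst who has $I$ units of information about the hidden factors can use one call to reach about $(\epsilon n/d)\sqrt I$ units, and regression requires about $d$ units. Our algorithm attains this growth by estimating the factors inside random subspaces of increasing dimension. The main work is to prove that no coefficients and no noise distribution give faster growth.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the algorithm. Section 5 bounds the information released by one call, and Section 6 derives the lower bound for $r$ calls. Section 7 lists the cases that remain open.

## 2. RELATED WORK

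FM builds on the Laplace mechanism [8]. Awan and Slavković [3] improve its noise using the $K$-norm mechanisms of Hardt and Talwar [12]. Wang [21] studies the closely related perturbation of sufficient statistics. Brown et al. [6] observe that such methods are limited by the cost of estimating the covariance matrix. That observation does not constrain a mechanism that releases other statistics. Edmonds et al. [9] prove lower bounds for data-independent noise on a prescribed workload, whereas our mechanisms choose their own workloads adaptively.

Unrestricted algorithms do much better. For Gaussian linear regression with bounded parameters and constant error, Asi et al. [2] use $\tilde O(d/\epsilon)$ tuples, and Anderson et al. [1] use $\tilde O(d/\epsilon+d^2)$ tuples in polynomial time. Lower bounds that apply to all private algorithms therefore do not explain the cost of FM.

Smith et al. [20] and Dagan and Feldman [7] study interaction under local privacy. Their lower bounds concern restricted oracles and one-round protocols, respectively. We know of no earlier tight trade-off for several rounds of arbitrary noisy sums. The closest algorithm to ours is the noisy power method [11]. An informal count for $r$ of its steps with Laplace noise gives the exponent $3/2+1/(2r)$, which exceeds $\beta_r$ for all $r\ge2$.

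Our proofs borrow several ideas. Price and Woodruff [18] and Simchowitz et al. [19] bound the growth of information across adaptive measurements. Our hard instance is a tridiagonal chain, as in optimization lower bounds [14], and we reveal one link per round, as in pointer chasing [15]. Lemma 3(a) is a form of Pisier's logarithmic $K$-convexity bound [17]. Lemma 3(b) uses the Maurey–Pisier rotation; see also [10]. The last step of Lemma 4 adapts Talagrand's proof of the dual Sudakov inequality [13]. The recurrence that defines $\beta_r$ also occurs in batched bandits [16].

## 3. PRELIMINARIES

A database $D$ has $n$ tuples $t_i=(x_i,y_i)$ with $x_i\in\mathbb R^d$. An algorithm is *$\epsilon$-differentially private* if replacing one tuple changes the probability of every event by a factor of at most $e^\epsilon$. We assume $0<\epsilon\le1$. Privacy must hold on all databases, while accuracy is measured on independent tuples from the following model.

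DEFINITION 1 (FACTOR MODEL). *Let $U\in\mathbb R^{d\times k}$ have operator norm at most $3$. A tuple is generated as*

$$x=Us+\xi,\qquad y=s_1,$$

*where $\xi\sim N(0,I_d)$ and $s_1,\dots,s_k$ are independent, and $s_2,\dots,s_k$ are standard Gaussian. In the linear model, $s_1$ is standard Gaussian. In the logistic model, it is uniform on $\{-1,1\}$.*

Let $\mu$ be the first column of $U$, and put $A=UU^T$ and $\Sigma=I+A-\mu\mu^T$. Then $E[xx^T]=I+A$ has eigenvalues in $[1,10]$, and $E[yx]=\mu$. Both regressions are correctly specified. Their parameters are

$$\omega^*=(I+A)^{-1}\mu=\frac{\Sigma^{-1}\mu}{1+\mu^T\Sigma^{-1}\mu}\quad\text{(linear)},\qquad \omega^*=2\Sigma^{-1}\mu\quad\text{(logistic)}.\tag{1}$$

An algorithm is *$\alpha$-accurate* if, for every admissible $U$, its output $\bar\omega$ satisfies $\|\bar\omega-\omega^*\|\le\alpha$ with probability at least $2/3$.

DEFINITION 2 (CALL). *A call consists of a set of tuple indices, a map $\lambda$ from tuples to $\mathbb R^N$ for any $N$, and a distribution on $\mathbb R^N$. It draws a fresh $Z$ from this distribution, independently of the data, and releases $\sum_i\lambda(t_i)+Z$, summed over the chosen indices. The release must be $\epsilon$-differentially private.*

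In FM, $\lambda(t)$ lists the polynomial coefficients of the cost of $t$, and $Z$ has Laplace entries. Definition 2 also permits other bases, clipping, hashing, and correlated or discrete noise.

DEFINITION 3 ($r$-CALL MECHANISM). *An $r$-call mechanism accesses $D$ only through $r$ calls. Each call, and the final output, may depend arbitrarily on the mechanism's random coins and the earlier releases. The mechanism is single-pass if no tuple is read by two calls.*

We let every call spend the whole budget $\epsilon$, which only strengthens the lower bound. All maps are assumed measurable, and logarithms are natural unless a base is shown. Table 2 collects our notation.

| Notation | Description |
|---|---|
| $\beta_r$ | $3/2+1/(2^{r+1}-2)$ |
| $\Lambda$ | $d^{\beta_r-1}$, so that $\Lambda^{2-2^{1-r}}=d$ and $\Lambda\ge\sqrt d$ |
| $M(D)$ | output distribution of a call $M$ on a fixed database $D$ |
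| $M(P)$ | output distribution of $M$ on independent tuples from $P$ |
| $\mathrm{KL}$, $I(\cdot\,;\cdot)$ | relative entropy and mutual information |
| $Lap(s)$ | Laplace noise of scale $s$ |

**Table 2: Table of notations**

## 4. REGRESSION WITH GROWING SKETCHES

This section gives the upper bound. Section 4.1 describes the algorithm, and Section 4.2 analyzes it.

### 4.1 The Algorithm

By Equation 1, it suffices to estimate $A$ and $\mu$. Suppose that we know the factors inside a random subspace of dimension $N'$. This gives directions whose correlation with the factors is about $\sqrt{N'/d}$. The covariance between such a direction and a new random direction carries a signal of about $\sqrt{N'}/d$. Releasing $N$ of these covariances adds noise of about $N/(\epsilon n)$ to each. We can therefore afford $N\approx(\epsilon n/d)\sqrt{N'}$. For example, with $\epsilon n\approx d^{5/3}$, the first call works in dimension $d^{2/3}$ and the second in dimension $d$.

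Fix $0<\eta\le2^{-r}$, and set

$$N_0=\lceil40rk^2/\eta^2\rceil,\qquad N_j=\lceil\Lambda^{2-2^{1-j}}\rceil\quad(1\le j\le r).$$

For large $d$, we have $N_0\le N_j\le N_r=d$ and $N_j^2\le4\Lambda^2N_{j-1}$. For $j<r$, let $G_j$ be a uniformly random $N_j\times d$ matrix with orthonormal rows, and let $G_r=I_d$. Write $S_j=\sqrt{d/N_j}\,G_j$. Let $\tau$ be a large absolute constant times $\log d$.

---
**Algorithm 1** Growing Sketches (database $D$, number of calls $r$, privacy budget $\epsilon$)

1. Split $D$ into $r$ batches of $m=\lfloor n/r\rfloor$ tuples. Set $Q_0=I_{N_0}$.
2. **For** $j=1,\dots,r$:
   - Let $\lambda(t)$ list the entries of $(G_jx)(Q_{j-1}^TG_{j-1}x)^T$ and, if $j=r$, those of $yx$. Clip each entry to $[-\tau,\tau]$.
   - Sum $\lambda$ over batch $j$, add independent $Lap(2\tau N_j(N_0+1)/\epsilon)$ noise to each entry, and divide by $m$. Call the matrix part $W_j$ and the vector part $\hat\mu$.
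   - Set $Y_j=d\,(N_jN_{j-1})^{-1/2}\,(W_j-G_jG_{j-1}^TQ_{j-1})$.
   - Let $Q_j$ be an $N_j\times N_0$ matrix with orthonormal columns whose span contains the columns of $Y_j$.
3. Set $\hat A=(Y_rY_r^T)^{1/2}$.
4. Return $(I+\hat A)^{-1}\hat\mu$ in the linear model, or $2(I+\hat A-\hat\mu\hat\mu^T)^{-1}\hat\mu$ in the logistic model. Return $0$ if the inverse does not exist.
---

Each call is the perturbation step of the original FM, applied to a polynomial of degree two whose coefficients are the entries of $\lambda$.

### 4.2 Application to Linear and Logistic Regression

Define the error of call $j$ as $E_j=Y_j-S_jAS_{j-1}^TQ_{j-1}$. The next lemma needs no gap between the eigenvalues of $A$.

LEMMA 1. *Suppose that, for all $j$, $\|E_j\|\le\eta$ and $\big|\|S_jv\|^2-\|v\|^2\big|\le\eta\|v\|^2$ for every $v$ in the range of $A$. Then $\|\hat A-A\|=O(\sqrt{2^r\eta})$.*

PROOF. Let $e_j=\|Y_jQ_{j-1}^T-S_jAS_{j-1}^T\|$ and $\Pi_j=Q_jQ_j^T$. We have $e_1\le\eta$. Since $(I-\Pi_j)Y_j=0$, transposing gives

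$$\|S_{j-1}AS_j^T(I-\Pi_j)\|\le e_j.$$

Both $S_{j-1}$ and $S_{j+1}$ nearly preserve norms on the range of $A$, so $\|S_{j+1}AS_j^T(I-\Pi_j)\|\le2e_j$. Moreover,

$$Y_{j+1}Q_j^T=S_{j+1}AS_j^T\Pi_j+E_{j+1}Q_j^T.$$

Hence $e_{j+1}\le2e_j+\eta$, and $e_r\le2^r\eta\le1$.

As $S_r=I$, the matrix $Y_rY_r^T$ is within $O(2^r\eta)$ of $AS_{r-1}^TS_{r-1}A$, which is within $81\eta$ of $A^2$. The lemma follows from the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices. □

THEOREM 1. *Fix $r,k\ge1$ and $0<\alpha\le1$. There are constants $\eta$ and $C$, depending only on these, such that the following holds for $d\ge C$ and $\epsilon\le1$. Algorithm 1 is a single-pass $r$-call mechanism, is $\epsilon$-differentially private, and is $\alpha$-accurate in both models whenever*

$$n\ge C\left(\frac{d^{\beta_r}\log d}{\epsilon}+d^2\right).$$

PROOF. Call $j$ has $L_1$ sensitivity at most $2\tau N_j(N_0+1)$, and each tuple is read at most once. This proves privacy.

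For a unit vector $v$, the variable $\|S_jv\|^2$ has mean $1$ and variance at most $2/N_j$. By polarization, the compression of $S_j^TS_j-I$ to the range of $A$ has expected squared Frobenius norm at most $2k^2/N_j$. The condition on the $S_j$ in Lemma 1 therefore holds with probability at least $19/20$.

Condition on all the $G_j$ and on the earlier calls. Each unclipped entry of $\lambda(t)$ is a product of two sub-Gaussian variables with bounded constants. It has bounded variance, and clipping changes its mean by at most $d^{-2}$. Each released average thus has mean squared error

$$O\!\left(d^{-4}+\frac1m+\Big(\frac{\tau N_jN_0}{\epsilon m}\Big)^2\right).$$

To bound $E\|E_j\|_F^2$ we multiply this by $d^2N_0/N_{j-1}$, and to bound $E\|\hat\mu-\mu\|^2$ we multiply it by $d$. Both results are

$$O\!\left(d^{-2}+\frac{d^2}m+N_0^3\Big(\frac{\tau d\Lambda}{\epsilon m}\Big)^2\right).$$

Recall that $d\Lambda=d^{\beta_r}$. For large $C$, Markov's inequality shows that all $\|E_j\|$ and $\|\hat\mu-\mu\|$ are at most $\eta$ with probability at least $9/10$.

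The matrices inverted in Equation 1 have eigenvalues at least $1$. For small $\eta$, Lemma 1 therefore gives $\|\bar\omega-\omega^*\|=O(\sqrt{2^r\eta})$. Take $\eta$ to be a small constant times $\alpha^22^{-r}$. □

## 5. INFORMATION RELEASED BY ONE CALL

We now turn to the lower bound. Section 5.1 represents an arbitrary call by a seminorm. Section 5.2 bounds polynomial expansions in that seminorm, and Section 5.3 applies the bounds to regression.

From here on, $C$ denotes constants that depend only on $r$, and $d$ is large in terms of $r$. We assume $\epsilon n\le d^2$ and put $K=\lceil2\log_2d\rceil$.

### 5.1 Linearization

LEMMA 2. *For every call $M$, there are a separable Hilbert space $\mathcal H$, a map $b$ from tuples to $\mathcal H$, and a seminorm $\|\cdot\|_*$ on $\mathcal H$ such that*

$$\|b(t)\|\le1,\qquad\|b(t)\|_*\le1,\qquad\|h\|_*\le2^K\|h\|$$

*for all $t$ and $h$. Moreover, for all tuple distributions $P$ and $Q$,*

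$$\mathrm{KL}(M(P)\,\|\,M(Q))\le2\epsilon n\,\|E_Pb-E_Qb\|_*.$$

PROOF. Subtracting a constant from $\lambda$ only translates the output, so assume $\lambda(t_0)=0$ for some tuple $t_0$. Let $\nu$ be the law of $Z$, and let $\mathcal H=L^2(\nu)$. By privacy, $Z+\lambda(t)$ has a density $q_t\in[e^{-\epsilon},e^\epsilon]$ with respect to $\nu$. Define

$$b(t)=\frac{q_t-1}{2\epsilon},\qquad\|h\|_*=\sup_{a\in\mathcal A}|\langle a,h\rangle|,$$

where $\mathcal A$ consists of all $a\in\mathcal H$ with $\|a\|\le\epsilon n$ and $\sup_t|\langle a,b(t)\rangle|\le1$. The three norm bounds follow directly.

Suppose that the call reads $m\le n$ tuples. All of its output distributions have the same null sets as $\nu$. Let $L=\log(dM(P)/dM(Q))$. Changing tuples one at a time shows that we can take $|L|\le\epsilon n$.

Both $M(P)$ and $M(Q)$ are convolutions with $\nu$. Translating either by $\lambda(t)$ therefore changes it by a factor within $e^{\pm\epsilon}$. Hence, for every $t$,

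$$|L(z+\lambda(t))-L(z)|\le2\epsilon\quad\text{for $\nu$-almost every }z.\tag{2}$$

Let $V_i$ be the sum of $\lambda$ over $i-1$ tuples from $P$ and $m-i$ tuples from $Q$, all independent. Put $a_i(z)=E\,L(z+V_i)$. Then $\|a_i\|\le\epsilon n$, and

$$2\epsilon\langle a_i,b(t)\rangle=E\,[L(Z+V_i+\lambda(t))-L(Z+V_i)].$$

The law of $Z+V_i$ has the same null sets as $\nu$, so Equation 2 gives $a_i\in\mathcal A$. Since $E_{M(Q)}L\le0$, replacing the tuples one at a time yields

$$\mathrm{KL}(M(P)\|M(Q))\le E_{M(P)}L-E_{M(Q)}L=2\epsilon\sum_{i=1}^m\langle a_i,E_Pb-E_Qb\rangle.$$

Each inner product is at most $\|E_Pb-E_Qb\|_*$. □

### 5.2 Polynomial Expansion

Let $\Gamma,\Gamma',\Xi$ be independent standard Gaussian vectors in a Euclidean space. For a function $f$ from this space to $\mathcal H$, write

$$\|f\|_2=(E\|f(\Gamma)\|^2)^{1/2},\qquad\|f\|_{2,*}=(E\|f(\Gamma)\|_*^2)^{1/2}.$$

Let $f_p$ be the degree-$p$ part of the Hermite expansion of $f$. For $|\rho|<1$, the Ornstein–Uhlenbeck operator is

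$$T_\rho f(\Gamma)=E_\Xi\, f(\rho\Gamma+\sqrt{1-\rho^2}\,\Xi)=\sum_{p\ge0}\rho^pf_p(\Gamma).$$

The series converges pointwise, and $T_\rho$ is a contraction for both $\|\cdot\|_2$ and $\|\cdot\|_{2,*}$.

Partial knowledge of $\Gamma$ will be represented by a shift of length at most $R$, where $R\ge1$. We measure the variation that remains under the worst shift by the seminorm

$$\mathrm{Osc}(f)=E\sup_{\|\Delta\|\le R}\|f(\Gamma+\Delta)-f(\Gamma'+\Delta)\|_*.$$

We use two classical inequalities [5].

- *V. Markov.* If a polynomial of degree at most $K$ is bounded by $1$ on $[-1,1]$, its coefficient of degree $p$ has absolute value at most $K^p/p!$.
- *Bernstein.* If a trigonometric polynomial of degree at most $p$ is bounded by $1$, its derivative is bounded by $p$.

By the Hahn–Banach theorem, both hold for coefficients in any seminormed space.

LEMMA 3. *(a) If $\|f\|_2\le1$ and $\|f\|_{2,*}\le1$, then $\|f_p\|_{2,*}\le2(2K)^p$ for all $p$.*

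*(b) For $p\ge1$, $\mathrm{Osc}(f_p)\le3p\,(2R)^{p-1}\|f_p\|_{2,*}$.*

PROOF. (a) Orthogonality gives $\|f_p\|_{2,*}\le2^K\|f_p\|_2\le2^K$, which settles $p>K$. For $z\in[-1,1]$,

$$\Big\|\sum_{p\le K}(z/2)^pf_p\Big\|_{2,*}\le\|T_{z/2}f\|_{2,*}+\sum_{p>K}2^{K-p}\le2.$$

Markov's coefficient bound settles $p\le K$.

(b) Put $\rho=1/(2R)$ and $\sigma=\sqrt{1-\rho^2}$. For $\|\Delta\|\le R$, the vector $h=\rho\Delta/\sigma$ has $\|h\|^2\le1/3$. Using $f_p=\rho^{-p}T_\rho f_p$ and shifting $\Xi$, we get

$$f_p(\Gamma+\Delta)=\rho^{-p}\,E_\Xi\big[f_p(\rho\Gamma+\sigma\Xi)\,e^{\langle h,\Xi\rangle-\|h\|^2/2}\big].$$

Only the exponential depends on $\Delta$, and its $L^2$ norm is at most $e^{1/6}$. The Cauchy–Schwarz and triangle inequalities give

$$\mathrm{Osc}(f_p)\le2e^{1/6}\rho^{-p}\big(E\|f_p(\rho\Gamma+\sigma\Xi)-f_p(\Xi)\|_*^2\big)^{1/2}.$$

The map $\phi\mapsto f_p(\Gamma\sin\phi+\Xi\cos\phi)$ is a trigonometric polynomial of degree at most $p$. By rotation invariance, its root mean square seminorm equals $\|f_p\|_{2,*}$ for every $\phi$. By Bernstein's inequality, the square root above is at most $p\arcsin(\rho)\|f_p\|_{2,*}$. Finally, $\arcsin\rho\le\pi\rho/3$ and $2e^{1/6}\pi/3<3$. □

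The exponent $p-1$ in part (b) is essential. For quadratic terms it gives a factor $R$ instead of $R^2$, and this produces the square root in the growth rule.

### 5.3 Application to Regression

Given $\gamma=(\gamma_1,\dots,\gamma_{r+1})$ with $\gamma_l\in\mathbb R^d$, put $v_l=\gamma_l/\sqrt d$. Let $P_\gamma$ be the distribution generated as in Definition 1 from

$$U=[\,v_1,\ v_1+v_2,\ \dots,\ v_r+v_{r+1}\,].\tag{3}$$

We define $P_\gamma$ even when $\|U\|>3$. Under $P_\gamma$,

$$x=\xi+\sum_{l=1}^{r+1}u_lv_l,\qquad u_l=s_l+s_{l+1},\qquad s_{r+2}=0.$$

For $l>j$, the variable $u_l$ is centered and independent of $(y,u_1,\dots,u_{j-1})$. As a result, when $\gamma_1,\dots,\gamma_{j-1}$ are known, only $\gamma_j$ has a first-order effect on a call.

LEMMA 4. *Fix $j\le r$, the vectors $\gamma_1,\dots,\gamma_{j-1}$, a call $M$, and $1\le R\le\sqrt d/\log^3d$. Write $\Gamma=(\gamma_j,\dots,\gamma_{r+1})$ and $P_\Gamma=P_\gamma$. There is a labeling $c(\Gamma)\in\{0,1,\dots,\lfloor2e^{R^2/2}\rfloor\}$ with the following properties.*

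*(i) A standard Gaussian $\Gamma$ has label $0$ with probability at most $e^{-R^2/2}$.*

*(ii) If $\Gamma$ and $\Gamma'$ have the same nonzero label and $\gamma_j=\gamma_j'$, then*

$$\mathrm{KL}(M(P_\Gamma)\,\|\,M(P_{\Gamma'}))\le C\,\epsilon nR\log^2d/d.$$

PROOF. Take $b$ from Lemma 2, and let $F(\Gamma)=E_{P_\Gamma}b$. We first show that $F$ has small oscillation after a linear function of $\gamma_j$ is removed. We then construct the labels.

*Step 1: expansion.* Condition on $s$, and put

$$a=(u_j,\dots,u_{r+1}),\quad x_0=\sum_{l<j}u_lv_l,\quad\kappa=\sqrt{1+\|a\|^2/d},\quad\rho=\frac{\|a\|}{\kappa\sqrt d}.$$

Almost surely $a\ne0$. Regard $\Gamma$ as a matrix, and let $g=\Gamma a/\|a\|$. If $\Gamma$ is standard Gaussian, so is $g$. Define

$$f(\Gamma)=b(x_0+\kappa g,\,y),\qquad\tilde f(\Gamma)=b(x_0+g,\,y).$$

Both functions satisfy the hypothesis of Lemma 3(a). Since $\kappa\sqrt{1-\rho^2}=1$, we have $F=E_s[T_\rho f]$.

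*Step 2: the linear part.* Let $\ell_s=(\|a\|/\sqrt d)\,\tilde f_1$. Explicitly,

$$\ell_s(\Gamma)=d^{-1/2}\sum_{l\ge j}u_lB\gamma_l,\qquad Bv=E_\xi[\,b(x_0+\xi,y)\langle\xi,v\rangle\,].$$

The operator $B$ depends on $s$ only through $(y,u_1,\dots,u_{j-1})$. The terms with $l>j$ therefore have mean zero, and $E_s\ell_s$ depends only on $\gamma_j$.

We compare $\ell_s$ with $\rho f_1$, the linear part of $T_\rho f$. Let $h=T_{1/2}(f-\tilde f)$. The value $h(\Gamma)$ is the difference between the means of $b(x_0+\cdot\,,y)$ under $N(\kappa g/2,\frac34\kappa^2I)$ and $N(g/2,\frac34I)$. The relative entropy of these two Gaussians is

$$\frac{(\kappa-1)^2\|g\|^2}6+\frac d2(\kappa^2-1-\log\kappa^2),$$

whose mean over $g$ is at most $\|a\|^4/(2d)$. By Pinsker's inequality, both $\|h\|_2$ and $\|h\|_{2,*}$ are at most $\|a\|^2/\sqrt d$. Since $f_1-\tilde f_1=2h_1$, Lemma 3(a) gives

$$\|f_1-\tilde f_1\|_{2,*}\le8K\|a\|^2/\sqrt d.$$

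Also, $\|\tilde f_1\|_{2,*}\le4K$ and $0\le\|a\|/\sqrt d-\rho\le\|a\|^3/(2d^{3/2})$. Therefore

$$\|\rho f_1-\ell_s\|_{2,*}\le10K\|a\|^3/d.\tag{4}$$

*Step 3: oscillation.* If $\|a\|\le\log d$, then $4RK\rho\le1/2$. Constants have zero oscillation, so Lemma 3 and Equation 4 give

$$\mathrm{Osc}(T_\rho f-\ell_s)\le\frac{30K\|a\|^3}d+\frac3R\sum_{p\ge2}p\,(4RK\rho)^p\le C\,\frac{K\|a\|^3+RK^2\|a\|^2}d.$$

For all other $a$, we use $\mathrm{Osc}(T_\rho f)\le2$ and $\mathrm{Osc}(\ell_s)\le12K\|a\|/\sqrt d$. As $\|a\|$ has Gaussian tails, these values contribute at most $1/d$ to the mean over $s$. Thus the continuous function $G=F-E_s\ell_s$ satisfies

$$\mathrm{Osc}(G)\le\delta,\qquad\text{where }\delta=CR\log^2d/d.$$

*Step 4: labels.* Let $\bar G(\Delta)=E\,G(\Xi+\Delta)$. By Jensen's inequality,

$$\psi(\Gamma)=\sup_{\|\Delta\|\le R}\|G(\Gamma+\Delta)-\bar G(\Delta)\|_*$$

has mean at most $\delta$. The symmetric set $\mathcal S=\{\Gamma:\psi(\Gamma)\le4\delta,\ \psi(-\Gamma)\le4\delta\}$ therefore has Gaussian measure at least $1/2$. By symmetry, for $\|\Delta\|\le R$,

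$$\Pr[\Gamma\in\mathcal S+\Delta]=e^{-\|\Delta\|^2/2}\,E[\mathbf 1_{\mathcal S}(\Gamma)\cosh\langle\Gamma,\Delta\rangle]\ge\tfrac12e^{-R^2/2}.$$

Consider points $\Delta_1,\dots,\Delta_N$ in the ball of radius $R$ whose values $\bar G(\Delta_i)$ are more than $8\delta$ apart in $\|\cdot\|_*$. On $\mathcal S+\Delta_i$, the function $G$ is within $4\delta$ of $\bar G(\Delta_i)$. These translates are therefore disjoint, and $N\le2e^{R^2/2}$.

Choose such a family greedily from a fixed countable dense subset of the ball, until it is maximal. By continuity, every $\bar G(\Delta)$ with $\|\Delta\|\le R$ is within $8\delta$ of some $\bar G(\Delta_i)$. Let $c(\Gamma)$ be the first $i$ with $\|G(\Gamma)-\bar G(\Delta_i)\|_*\le12\delta$, or $0$ if there is none.

Every point within distance $R$ of $\mathcal S$ has a nonzero label. By Gaussian concentration [13], the $R$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-R^2/2}$. This proves (i).

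Under the hypotheses of (ii), $F(\Gamma)-F(\Gamma')=G(\Gamma)-G(\Gamma')$, which has seminorm at most $24\delta$. Lemma 2 then proves (ii). □

## 6. LOWER BOUND FOR REPEATED CALLS

Lemma 4 assumes that the call reads fresh tuples. Section 6.1 bounds the effect of reading old ones, and Section 6.2 adds up the information from all calls.

### 6.1 Reusing Tuples

The following lemma uses the known fact that private algorithms cannot overfit functions of low sensitivity [4].

LEMMA 5. *Let $D$ consist of $n$ independent tuples from $P$, and let $O$ be the output of an $\epsilon'$-differentially private algorithm on $D$. Choose a call $M$ and a tuple distribution $Q$ using $O$ and independent randomness. Then*

$$E\,\mathrm{KL}(M(D)\|M(Q))\le E\,\mathrm{KL}(M(P)\|M(Q))+\epsilon(\epsilon'+2\epsilon)n.$$

PROOF. Condition on $O$ and the independent randomness, and let $\Psi(D)=\mathrm{KL}(M(D)\|M(Q))$. Translate both distributions by $-\sum_i\lambda(t_i)$. The first becomes the law of $Z$. The second changes by a factor within $e^{\pm\epsilon}$ when one tuple is replaced. Hence replacing a tuple changes $\Psi$ by at most $\epsilon$.

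Given $O$ and $t_1,\dots,t_{i-1}$, the density of $t_i$ with respect to $P$ lies within $e^{\pm\epsilon'}$. Coupling the tuples in order produces a sample $\tilde D\sim P^n$ that differs from $D$ in at most $\epsilon'n$ positions on average. Thus $E\Psi(D)\le E\Psi(\tilde D)+\epsilon\epsilon'n$.

If $z\sim M(\tilde D)$, then $E\Psi(\tilde D)=\mathrm{KL}(M(P)\|M(Q))+I(\tilde D;z)$. Two distributions within a factor $e^{\pm\epsilon}$ have relative entropy at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. The chain rule over the independent tuples gives $I(\tilde D;z)\le2\epsilon^2n$. □

### 6.2 Growth of Information

We use a standard form of Fano's inequality. If an event has probability at most $e^{-h}$ under the product of the marginals of $X$ and $Y$, then its probability under their joint law is at most

$$(I(X;Y)+1)/h.\tag{5}$$

THEOREM 2. *For every $r\ge1$, there are $\theta>0$ and $d_0$ such that the following holds for $d\ge d_0$, $k\ge r+1$, $\alpha\le3^{-r-4}$ and $\epsilon\le1$. Consider an $r$-call mechanism that is $\alpha$-accurate in the linear model or in the logistic model. If it is single-pass, or if $\epsilon\le1/d$, then*

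$$n>\frac{\theta\,d^{\beta_r}}{\epsilon\log^2d}.$$

PROOF. Suppose that the inequality fails for a constant $\theta\le1$, to be chosen later. Then $\epsilon n\le d^2$ and $\epsilon n\log^2d/d\le\theta\Lambda$. We take $d$ large enough that $\theta\Lambda\ge1$.

Draw $\gamma_1,\dots,\gamma_{r+1}$ independently from $N(0,I_d)$, and draw the database from $P_\gamma$. If $k>r+1$, pad $U$ with zero columns.

*Step 1: a stopped run.* We define transcripts $O_j$ inductively, and put

$$J_j=1+I(\gamma_{>j};O_j\mid\gamma_{\le j})=1+I(\gamma_{>j};O_j,\gamma_{\le j}).$$

The transcript $O_0$ holds the mechanism's coins, so $J_0=1$. Given $O_{j-1}$, the next call $M$ is determined. Apply Lemma 4 to this call and to $\gamma_{<j}$, with

$$R_j^2=20rJ_{j-1}.$$

Step 2 verifies that this radius is admissible. Let $c_j$ be the label of the true $\Gamma=\gamma_{\ge j}$. If $c_j\ne0$, let $z_j$ be the release of the call. Otherwise, stop the run. From that point on, all releases are $\bot$ and all labels are $0$. Set $O_j=(O_{j-1},z_j)$.

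By Lemma 4(i) and Equation 5, the run stops at call $j$ with probability at most $J_{j-1}/(R_j^2/2)=1/(10r)$. It therefore agrees with the real run with probability at least $9/10$.

*Step 2: the recurrence.* The chain rule gives $I(\gamma_{>j};O_{j-1}\mid\gamma_{\le j})\le J_{j-1}-1$. The label $c_j$ has entropy at most $R_j^2/2+2$. Hence

$$J_j\le J_{j-1}+R_j^2/2+2+I(\gamma_{>j};z_j\mid O_{j-1},\gamma_{\le j},c_j).\tag{6}$$

Let $\Gamma'$ be a conditionally independent copy of $\Gamma$ given $(O_{j-1},\gamma_{\le j},c_j)$. It has the same label and the same vector $\gamma_j$. Mutual information is at most the mean relative entropy to any reference distribution. The last term of Equation 6 is thus at most

$$E\big[\mathbf 1_{c_j\ne0}\ \mathrm{KL}\big(\mathrm{law}(z_j\mid\gamma,O_{j-1})\,\|\,M(P_{\Gamma'})\big)\big].\tag{7}$$

For a single-pass mechanism, the first distribution here is $M(P_\Gamma)$. Lemma 4(ii) then bounds Equation 7 by $C\theta\Lambda R_j$.

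For a general mechanism, convexity lets us replace the first distribution by $M(D)$. Given $\gamma$, the transcript $O_{j-1}$ is $r\epsilon$-differentially private in $D$, because stopping depends only on $\gamma$ and the earlier transcript. Apply Lemma 5 conditionally on $\gamma$, using a constant call when $c_j=0$. The additional cost is at most $(r+2)\epsilon^2n$. For $\epsilon\le1/d$, this is at most $(r+2)\theta\Lambda$.

In both cases,

$$J_j\le C\big(J_{j-1}+\theta\Lambda\sqrt{J_{j-1}}\big).$$

Induction gives, with a new constant that is still independent of $\theta$,

$$J_j\le C(\theta\Lambda)^{2-2^{1-j}}.$$

The bound for $j-1$ implies $R_j^2\le Cd/\Lambda^{2^{1-r}}\le d/\log^6d$, so each radius is admissible when it is used. At $j=r$ we obtain

$$J_r\le C\theta d.\tag{8}$$

*Step 3: accuracy requires information.* Let $V=[v_1,\dots,v_{r+1}]$. Let $H$ be the $(r+1)\times r$ matrix whose $l$-th column has ones in positions $l$ and $l+1$ and zeros elsewhere. By Equation 3, $\Sigma=I+VHH^TV^T$. Hence $\Sigma^{-1}\mu$ is the first column of

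$$V(I+HH^TV^TV)^{-1}.$$

Suppose first that $V^TV=I$. The matrix $I+HH^T$ is positive definite and tridiagonal. Its diagonal entries are at most $3$, and the adjacent entries equal $1$. By Cramer's rule and Hadamard's inequality, the lower-left entry of its inverse has absolute value

$$1/\det(I+HH^T)\ge3^{-r-1}.$$

By Equation 1, in either model $\omega^*$ is a combination of $v_1,\dots,v_{r+1}$ whose last coefficient has absolute value at least $3^{-r-1}/2$. Also, $\|U\|\le2$.

As $d$ grows, $V^TV$ tends to $I$ in probability. By continuity, with probability $1-o(1)$ we have $\|U\|\le3$ and a last coefficient of absolute value at least $3^{-r-2}$. On this event, $\|\bar\omega-\omega^*\|\le\alpha$ implies

$$\mathrm{dist}\big(v_{r+1},\ \mathrm{span}(v_1,\dots,v_r,\bar\omega)\big)\le1/9.\tag{9}$$

Set $\bar\omega=0$ if the run stops. Then Equation 9 holds in the stopped run with probability at least $2/3-1/10-o(1)\ge1/2$.

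If $\gamma_{r+1}$ were independent of $(O_r,\gamma_{\le r})$, Equation 9 would have probability at most $\Pr[\chi^2_{d-r-1}\le d/81]$. By the Chernoff bound, this is at most $e^{-d}$. Equation 5 therefore gives $J_r\ge d/2$, which contradicts Equation 8 for small $\theta$. □

Theorem 2 also applies to every larger class of inputs, such as linear regression with an arbitrary Gaussian design of condition number at most $10$. Within the factor model, it combines with Theorem 1 as follows.

COROLLARY 1. *Fix $r\ge1$, $k\ge r+1$ and $0<\alpha\le3^{-r-4}$. In both models, for $\epsilon\le1/d$, the least sample size of an $\alpha$-accurate $r$-call mechanism lies between*

$$\Omega\!\left(\frac{d^{\beta_r}}{\epsilon\log^2d}\right)\quad\text{and}\quad O\!\left(\frac{d^{\beta_r}\log d}{\epsilon}\right).$$

*For single-pass mechanisms, the same holds for $\epsilon\le d^{\beta_r-2}$, and in particular for $\epsilon\le d^{-1/2}$.*

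PROOF. In these ranges, $d^2\le d^{\beta_r}/\epsilon$. □

## 7. CONCLUSION AND FUTURE WORK

We have determined, up to logarithmic factors, how far a fixed number of adaptive calls can improve the functional mechanism for factor-model regression at high privacy and small constant error. When there are more factors than calls, the number of calls fixes the exponent of the dimension. Laplace noise on clipped quadratic statistics attains that exponent, and no other expansion, data-independent noise or post-processing improves it.

Three cases remain open. First, for constant $\epsilon$ and $r\ge2$, the $d^2$ term in Theorem 1 leaves a gap between our bounds. Second, when tuples are reused, Theorem 2 is proved only for $\epsilon\le1/d$. Third, our algorithm needs a bounded number of factors, and general well-conditioned designs may require an exponent larger than $\beta_r$.
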